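# Common Learning with Intertemporal Dependence: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Two agents receive private signals from a hidden Markov process that depends on an unknown parameter. Cripps, Ely, Mailath, and Samuelson (2011) proved that the parameter is commonly learned if a public signal repeatedly reveals one of the hidden states. This paper gives a short, self-contained proof. The histories at which an agent doubts the truth are exponentially rare, and an elementary inequality prevents that doubt from spreading through higher-order beliefs. The proof needs no common-support assumption. It also yields common learning for every identified ergodic process with full-support signals.

**Keywords:** Common learning, common belief, hidden Markov process, hypercontractivity.

**JEL Classification Numbers:** D82, D83.

## 1 Introduction

An agent who is nearly sure of the right action may still hesitate if she fears that her partner is unsure. Her partner may hesitate in turn, because he fears her hesitation. As Rubinstein (1989) showed, an infection of this kind can start from a very unlikely event and reach every history. A theorem on common learning must explain why the infection stops.

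Cripps, Ely, Mailath, and Samuelson (2008) prove that it stops when signals are finite and are independent and identically distributed over time. Cripps, Ely, Mailath, and Samuelson (2011, henceforth CEMS) turn to hidden Markov signals. Their principal positive result, Proposition 3, establishes common learning in the presence of *resets*, which are public signals that reveal a recurrent hidden state. Their proof imports self-evident sets of signal frequencies from the proof of the 2008 theorem. It adds restrictions on the first and last blocks between resets and on the number and average length of the others. It then bounds the likelihood ratio at every history meeting these restrictions.

The proof below instead bounds the probability of the infected histories. It constructs no neighborhoods of block frequencies, expands no likelihood ratio, and does not use the 2008 theorem. The only result it cites beyond elementary probability is the Azuma–Hoeffding inequality, which is used for individual learning.

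Section 2 shows that a rare set of histories can infect only a rarer set, provided the signals fall into well-behaved independent blocks once we condition on public information and a little else. Section 3 checks this for resets, where the little else is the content of the unusually long blocks. This completes the proof of the reset theorem. Section 4 is a further application. Conditioning on the hidden state at widely spaced dates gives common learning for full-support signals, and hence CEMS's Proposition 5 without their Assumption 9.

Several ingredients come from earlier work. Cutting histories at resets and separating short from long blocks are ideas of CEMS. Lemma 1, proved here in full, is a form of the hypercontractive inequality of Ahlswede and Gács (1976), who used it to show that rare sets spread in product spaces. Its correlation bound goes back to Witsenhausen (1975), and its induction step is standard (O'Donnell, 2014, Chapter 9). Conditioning on connected components is due to Gács and Körner (1973). Infection arguments are developed by Morris, Rob, and Shin (1995) and Kajii and Morris (1997), whose general bound on the infected set requires, with two agents, a belief threshold below one half. Frick, Iijima, and Ishii (2023) and Cripps (2024) give alternative frequency-based proofs for signals that are independent over time. To my knowledge, what is new here is the use of hypercontractivity to stop the infection, and the auxiliary conditioning that carries this over to dependent signals.

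## 2 Common Learning

### 2.1 The Model

The model is that of CEMS. A parameter is drawn from $\Theta=\{\theta',\theta''\}$ according to a full-support prior $p$. Given $\theta$, write $\tilde\theta$ for the other value. Under $\theta$, the hidden states $x_0,x_1,\ldots$ form a Markov chain on a finite set $X$, with initial distribution $\iota^\theta$ and transition matrix $\pi^\theta$. Given the states, the signal profiles $z_s=(z_{1s},z_{2s})$ are independent across periods, and $z_s$ has distribution $\phi^{x_s\theta}$ on the finite set $Z_1\times Z_2$.

At time $t$, agent $\ell\in\{1,2\}$ has seen the history $h_{\ell t}=(z_{\ell0},\ldots,z_{\ell,t-1})$. Let $P$ be the joint law of the parameter, states and signals, and let $P^\theta$ be $P$ conditioned on $\theta$. A set of histories is identified with the event that one of them occurs. All conditioning is on values of positive probability.

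### 2.2 Common Learning

For an event $F$, let $B^q_t(F)$ be the event that $P(F\mid h_{\ell t})\ge q$ for both agents. Common $q$-belief in $F$ is the event $C^q_t(F)=\bigcap_{n\ge1}[B^q_t]^n(F)$.

**Definition 1 (Learning)** *The agents* commonly learn $\theta$ *if, for every $q\in(0,1)$, we have $P^\theta(C^q_t(\theta))>q$ for all large $t$. They* individually learn $\theta$ exponentially fast *if, for every $\eta\in(0,1)$, there is $c>0$ such that, for both agents and all large $t$,*
$$P^\theta\big(P(\theta\mid h_{\ell t})<1-\eta\big)\le e^{-ct}.\tag{1}$$

Following Monderer and Samet (1989), call $F$ *$q$-evident* if $F\subset B^q_t(F)$. The operator $B^q_t$ is monotone, so by induction a $q$-evident event contained in $\{\theta\}$ is contained in $C^q_t(\theta)$.

### 2.3 A Sufficient Condition for Common Learning

The distribution of a pair $(u,v)$ of finite-valued random variables defines a bipartite graph. The two sides are the possible values of $u$ and of $v$, and the edges are the pairs that have positive probability. Call the distribution *connected* if this graph is connected. Point masses and full-support distributions are connected. For any distribution, the component containing the realized edge can be read off from $u$ alone or from $v$ alone, and conditioning on it gives a connected distribution.

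A block of periods defines such a pair: $u$ is agent 1's string of signals in the block and $v$ is agent 2's.

**Definition 2 (Near Independence)** *The signals are* nearly block-independent *under $\theta$ if, for every $\varepsilon>0$, there is a finite set $\mathcal M$ of connected distributions with the following property. For all large $t$ there are finite-valued random variables $R$ and $W$ such that, under $P^\theta$:*

(i) *$R$ is public, meaning that it is almost surely determined by $h_{1t}$ alone and by $h_{2t}$ alone;*

(ii) *given any value of $(R,W)$, the periods $0,\ldots,t-1$ can be divided into blocks whose signal pairs are independent and have distributions in $\mathcal M$;*

(iii) *with probability at least $1-\varepsilon$, $R$ takes a value given which every possible value of $W$ has probability at least $e^{-\varepsilon t}$.*

The agents need not observe $W$. Condition (iii) ensures that a sufficiently rare event remains rare after we condition on $W$.

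**Proposition 1** *If the agents individually learn $\theta$ exponentially fast and the signals are nearly block-independent under $\theta$, then the agents commonly learn $\theta$.*

### 2.4 Proof of Proposition 1: A Key Inequality

Write $\|f\|_r=(E|f|^r)^{1/r}$. The following lemma lowers the exponent in the Cauchy–Schwarz inequality by an amount that does not depend on the number of blocks.

**Lemma 1** *For every finite set $\mathcal M$ of connected distributions there is $r\in(1,2)$ with the following property. If $(u_1,v_1),\ldots,(u_N,v_N)$ are independent pairs with distributions in $\mathcal M$, then for all nonnegative $f=f(u_1,\ldots,u_N)$ and $g=g(v_1,\ldots,v_N)$,*
$$E[fg]\le\|f\|_r\|g\|_r.\tag{2}$$

**Proof.** Consider first a single connected pair $(u,v)$. The pairs of functions $f(u),g(v)$ with means zero and variances one form a compact set. None has correlation one, since then $f(u)=g(v)$ on every edge and connectedness would make $f$ constant. So there is $\rho\in[0,1)$ such that $\operatorname{Cov}(f,g)\le\rho\sigma_f\sigma_g$ for all $f$ and $g$, where $\sigma$ denotes standard deviation.

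In proving (2) we may assume $Ef=Eg=1$. Then $f$ and $g$ take values in $[0,K]$, where $1/K$ is the least probability of an edge. Choose $r\in(1,2)$ so close to 2 that $r(r-1)K^{r-2}\ge2\rho$. Then
$$y^r\ge1+r(y-1)+\rho(y-1)^2\qquad\text{for }0\le y\le K,$$
because the difference between the two sides is convex on this interval and has zero value and slope at $y=1$. Hence $E[f^r]\ge1+\rho\sigma_f^2$. Since $2/r>1$, also $\|f\|_r^2\ge1+\rho\sigma_f^2$. The same holds for $g$, so
$$E[fg]\le1+\rho\sigma_f\sigma_g\le\sqrt{(1+\rho\sigma_f^2)(1+\rho\sigma_g^2)}\le\|f\|_r\|g\|_r.$$
Norms increase with $r$, so one $r<2$ serves all of $\mathcal M$.

For $N>1$, hold the first $N-1$ pairs fixed and apply the case just proved to the last pair. This gives $E[fg]\le E[\bar f\bar g]$, where $\bar f(u_1,\ldots,u_{N-1})$ is the $r$-norm of $f$ in its last argument and $\bar g$ is defined likewise. By induction, $E[\bar f\bar g]\le\|\bar f\|_r\|\bar g\|_r=\|f\|_r\|g\|_r$. ∎

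### 2.5 Proof of Proposition 1: Common Learning

Fix $q\in(0,1)$ and let $\eta=(1-q)/2$. Take $c$ from (1) and put $\varepsilon=\min\{\eta,c/3\}$. Definition 2 supplies $\mathcal M$, and Lemma 1 supplies $r$. Neither depends on $t$. For large $t$, take $R$ and $W$ from Definition 2 and put $\gamma=e^{-2\varepsilon t}$.

Let $D_\ell$ be the set of agent $\ell$'s histories $h$ with $P(\theta\mid h)<1-\eta$. Call a value of $R$ *good* if it has the property in (iii) and $P^\theta(D_\ell\mid R)\le\gamma/2$ for both agents. By (1) and Markov's inequality,
$$P^\theta(R\text{ is good})\ge1-\varepsilon-4e^{-\varepsilon t}.\tag{3}$$
Fix a good value, and let $Q$ be $P^\theta$ conditioned on it. From now on, agent $\ell$'s histories range over the set $H_\ell$ of those with positive $Q$-probability.

*Step 1: Rare sets infect only rarer sets.* For a set $A$ of one agent's histories, let $I(A)$ be the set of the other agent's histories $h$ with $Q(A\mid h)>\eta$. We claim that, for all large $t$,
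$$Q(A)\le\gamma\quad\Longrightarrow\quad Q(I(A))\le\gamma/2.\tag{4}$$
Write $I=I(A)$ and $\delta=\varepsilon(1/r-1/2)>0$. By (iii), $Q(A\mid W)\le\gamma e^{\varepsilon t}=e^{-\varepsilon t}$. By (ii), Lemma 1 applies conditionally on $W$ to the indicators of $A$ and $I$, and gives
$$Q(A\cap I\mid W)\le\big[Q(A\mid W)\,Q(I\mid W)\big]^{1/r}\le e^{-\delta t}\sqrt{Q(A\mid W)\,Q(I\mid W)}.$$
Average over $W$ using Cauchy–Schwarz. Together with the definition of $I$, this yields
$$\eta\,Q(I)\le Q(A\cap I)\le e^{-\delta t}\sqrt{Q(A)\,Q(I)}.$$
So $Q(I)\le\eta^{-2}e^{-2\delta t}Q(A)$, and (4) holds as soon as $e^{-2\delta t}\le\eta^2/2$.

*Step 2: The infection stops.* Start from $A_1^0=A_2^0=\varnothing$ and define
$$A_1^{k+1}=D_1\cup I(A_2^k),\qquad A_2^{k+1}=D_2\cup I(A_1^k).$$
By (4) and induction, each of these sets has $Q$-probability at most $\gamma/2+\gamma/2=\gamma$. The sets increase with $k$ and there are finitely many histories. They therefore stabilize at sets $A_1,A_2$ with
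$$A_1=D_1\cup I(A_2),\qquad A_2=D_2\cup I(A_1),\qquad Q(A_1),\,Q(A_2)\le\gamma.$$

*Step 3: The uninfected event is $q$-evident.* Let $F$ be the event that the parameter is $\theta$ and $h_{\ell t}\in H_\ell\setminus A_\ell$ for both agents. Take $h\in H_1\setminus A_1$. Because $R$ is public, $P^\theta(\cdot\mid h)=Q(\cdot\mid h)$. Because $h$ lies in neither $D_1$ nor $I(A_2)$,
$$P(F\mid h)=P(\theta\mid h)\,\big(1-Q(A_2\mid h)\big)\ge(1-\eta)^2\ge q.$$
The same holds for agent 2. Thus $F$ is $q$-evident, and $Q(C^q_t(\theta))\ge Q(F)\ge1-2\gamma$.

Summing over the good values of $R$ and using (3),
$$P^\theta(C^q_t(\theta))\ge1-\varepsilon-4e^{-\varepsilon t}-2e^{-2\varepsilon t}.$$
Since $\varepsilon\le(1-q)/2$, this exceeds $q$ for all large $t$. ∎

## 3 Resets: Conditioning on the Long Blocks

### 3.1 Assumptions and Common Learning

**Assumption 1 (Ergodicity)** *Each $\pi^\theta$ is irreducible and aperiodic, with stationary distribution $\xi^\theta$.*

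The *stationary probability* under $\theta$ of a finite string of agent $\ell$'s signals is the probability that her history begins with that string when $x_0$ is drawn from $\xi^\theta$.

**Assumption 2 (Identification)** *For each agent, some finite string of her signals has different stationary probabilities under $\theta'$ and $\theta''$.*

**Assumption 3 (Resets)** *There are a state $\bar x$ and a signal $0\in Z_1\cap Z_2$ such that, under both parameters, each agent observes $0$ with probability one in state $\bar x$ and with probability zero in every other state.*

**Proposition 2** *Under Assumptions 1–3, the agents commonly learn each $\theta\in\Theta$.*

This contains Proposition 3 of CEMS. Assumption 1 is their maintained Assumption 1, and Assumption 3 is their Assumption 4. Their Assumption 3 requires positive relative entropy between the stationary distributions of two consecutive signals, which is Assumption 2 for strings of length two. Their common-support condition (their Assumption 2) is not needed.

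To prove Proposition 2, we verify the two hypotheses of Proposition 1.

### 3.2 Proof of Proposition 2: The Parameter is Learned

The Azuma–Hoeffding inequality (Azuma, 1967) states that a sum of $J$ martingale differences, each at most 1 in absolute value, has absolute value at least $Jd$ with probability at most $2e^{-Jd^2/2}$, for any $d>0$.

**Lemma 2** *Under Assumptions 1 and 2, the agents individually learn each $\theta$ exponentially fast.*

**Proof.** Fix an agent and a string whose stationary probabilities $\alpha^{\theta'}$ and $\alpha^{\theta''}$ differ by $4d>0$. Divide time into windows of $n$ periods. Let $Y_j\in[0,1]$ be the number of occurrences of the string inside window $j$, divided by $n$. By ergodicity we can fix $n$ so that, under either $\theta$ and whatever the window's first state, the mean of $Y_j$ is within $d$ of $\alpha^\theta$. By the Markov property, so is its mean given $Y_1,\ldots,Y_{j-1}$. The average $\bar Y$ over the first $J=\lfloor t/n\rfloor$ windows therefore satisfies
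$$P^\theta\big(|\bar Y-\alpha^\theta|\ge2d\big)\le2e^{-Jd^2/2}\qquad\text{for both }\theta.$$

Now fix $\theta$, and let $G$ be the set of histories with $|\bar Y-\alpha^\theta|<2d$. Both $P^\theta(G^c)$ and $P^{\tilde\theta}(G)$ are at most $2e^{-Jd^2/2}$. If $P(\theta\mid h)<1-\eta$, Bayes' rule gives $P^{\tilde\theta}(h)\ge\eta P(h)\ge\eta\,p(\theta)P^\theta(h)$. The left side of (1) is thus at most
$$P^\theta(G^c)+\frac{P^{\tilde\theta}(G)}{\eta\,p(\theta)},$$
which decays exponentially in $t$. ∎

### 3.3 Proof of Proposition 2: The Signals are Nearly Block-Independent

Fix $\theta$ and $\varepsilon>0$. Cut the periods $0,\ldots,t-1$ into blocks immediately after each zero signal. A zero occurs exactly when the state is $\bar x$. By the Markov property, a history of signal profiles with blocks $b_1,\ldots,b_N$ therefore has probability
$$\zeta^o(b_1)\,\zeta(b_2)\cdots\zeta(b_N).\tag{5}$$
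Here $\zeta^o(b)$ is the probability that the process begins with the string $b$, and $\zeta(b)$ is the probability that $b$ immediately follows a visit to $\bar x$.

Fixing the dates of the zeros restricts each factor of (5) separately. Given these dates, the blocks are thus independent. The distribution of a block depends only on its length, on whether it comes first, and on whether it ends in a zero.

*Verification of (i).* Let $R$ list the dates of the zeros and, for each block, the realized component of the graph of that block's distribution. Each agent can compute $R$ from her own history.

*Verification of (ii).* Call a block *long* if it has more than $L$ periods, where $L$ is chosen below. Let $W$ list the signal profiles in the long blocks. Fixing $R$ again restricts each factor of (5) separately, so given $R$ the blocks are independent and have connected distributions. Fixing $W$ as well leaves the short blocks unchanged and makes the long blocks deterministic. Split the long blocks into single periods, each distributed as a point mass. All the resulting distributions are connected, and they belong to a finite set $\mathcal M$ that depends on $L$ but not on $t$.

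*Verification of (iii).* Let $\nu$ be the least positive number among the products $\iota^\theta_x\phi^{x\theta}_z$ and $\pi^\theta_{x'x}\phi^{x\theta}_z$. A possible block of length $s$ is generated by at least one path of states, so its factor in (5) is at least $\nu^s$. Conditioning on $R$ divides this factor by a number no greater than one. Given $R$, every possible value of $W$ thus has probability at least $\nu^S$, where $S$ is the total length of the long blocks. Note that $R$ determines $S$.

From any state, the chain reaches $\bar x$ within $|X|$ periods with probability bounded away from zero. So there are $\kappa>0$ and $\lambda\in(0,1)$ such that any given $s-1$ consecutive periods contain no zero with probability at most $\kappa\lambda^s$. A block of length $s$ begins with $s-1$ such periods and has at most $t$ possible starting dates. Hence $E^\theta[S]\le t\kappa\sum_{s>L}s\lambda^s$, and Markov's inequality gives
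$$P^\theta\big(\nu^S<e^{-\varepsilon t}\big)\le\frac{\kappa\log(1/\nu)}{\varepsilon}\sum_{s>L}s\lambda^s.$$
Choose $L$ so that the right side, which does not depend on $t$, is at most $\varepsilon$. This proves (iii).

Proposition 2 now follows from Lemma 2 and Proposition 1. ∎

## 4 Full Support: Conditioning on Occasional Hidden States

### 4.1 Assumptions and Common Learning

Since the agents need not observe $W$, Proposition 1 also applies when there is no public information.

**Assumption 4 (Full Support)** *$\phi^{x\theta}_z>0$ for all $x$, $\theta$ and $z\in Z_1\times Z_2$.*

**Proposition 3** *Under Assumptions 1, 2 and 4, the agents commonly learn each $\theta\in\Theta$.*

**Proof.** By Lemma 2 and Proposition 1, it suffices to verify Definition 2. Fix $\theta$ and $\varepsilon>0$. Let $m>0$ be smaller than every $\xi^\theta_x$ and every positive $\iota^\theta_x$. Choose $L$ so large that $m^{1/L}>e^{-\varepsilon}$ and every entry of $(\pi^\theta)^L$ exceeds $m$. Take $R$ constant, so that (i) holds, and let
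$$W=(x_0,x_L,\ldots,x_{kL}),\qquad k=\lceil t/L\rceil.$$

Start a new block at each multiple of $L$. Given $W$, the blocks are independent by the Markov property. The distribution of a block depends only on its length and on the two entries of $W$ that enclose it. It has full support and so is connected. This proves (ii).

Every possible value of $W$ has probability at least $m^{k+1}\ge m^{2+t/L}$, which exceeds $e^{-\varepsilon t}$ for large $t$. This proves (iii). ∎

The counterexample in Section 3 of CEMS escapes this argument because its initial state is transient. The probability of remaining there decays at an exponential rate that no choice of $L$ can reduce.

### 4.2 The Separation Condition

Proposition 5 of CEMS gives common learning for ergodic chains under their Assumptions 5, 6, 8 and 9. Their Assumptions 5 and 6 (full-support marginals and conditional independence) imply Assumption 4 above. We now show that their Assumption 8 implies Assumption 2. Their result then follows from Proposition 3, with no use of their Assumption 9.

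Fix an agent $\ell$. Let $\psi^\theta$ be the stationary distribution of a single signal of hers, and let $\phi^{x\theta}_{z_\ell}$ be the probability that she observes $z_\ell$ in state $x$. Let $\Gamma(\xi,\psi)$ be the set of distributions on $X\times Z_\ell$ with marginals $\xi$ and $\psi$. Their Assumption 8, evaluated at $\psi^\theta$ and $\xi^{\tilde\theta}$, gives for both $\theta$
$$V^\theta:=\min_{\mu\in\Gamma(\xi^\theta,\psi^\theta)}E_\mu\log\phi^{x\theta}_{z_\ell}\;>\;\max_{\mu\in\Gamma(\xi^{\tilde\theta},\psi^\theta)}E_\mu\log\phi^{x\tilde\theta}_{z_\ell}-A^{\tilde\theta}(\xi^{\tilde\theta}).\tag{6}$$
Here $A^\theta(\xi)=\sup_v[\mathrm{KL}(\xi\|v\pi^\theta)-\mathrm{KL}(\xi\|v)]$, where $\mathrm{KL}$ is relative entropy and $v$ ranges over the full-support distributions on $X$.

Applying $\pi^\theta$ to both arguments cannot increase relative entropy, and $\xi^\theta\pi^\theta=\xi^\theta$. So $A^\theta(\xi^\theta)\le0$. If $\psi^{\theta'}=\psi^{\theta''}$, then (6) would give both $V^{\theta'}>V^{\theta''}$ and $V^{\theta''}>V^{\theta'}$. Hence $\psi^{\theta'}\ne\psi^{\theta''}$, which is Assumption 2 for strings of length one.

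The remaining positive result of CEMS, their Proposition 4, also allows chains that are not ergodic. Its original proof is short, and that case is not treated here.
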